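\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}

\title{\Large The Price of a Common Template in Matching with Multi-valued Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bennett, Vielma and Zubizarreta match each of $G$ treatment groups to one template sample. With two covariates, or nested ones, a linear program decides whether this can be done with exact fine balance. In this paper, we determine what remains of this guarantee, in the worst case, for other covariates. We suppose that all $G$ linear programs report zero imbalance, and ask how many template units must be discarded before every group can match the rest. First, for $P$ binary covariates and $P\to\infty$, the answer is $P^{(1/2+o(1))GP}$ for all $G\le 2^{-CP}P^{P/2}$, where $C$ is a constant, and it is $2^{P^{(1/2+o(1))P}}$ for all larger $G$. With enough groups, three covariates already give a loss that is doubly exponential in the number of categories. Second, for binary covariates and $G$ in the first range, the loss stays exponential in $GP$ if we tolerate an average imbalance per covariate of a small multiple of $\sqrt P$. It vanishes at $\sqrt{P+1}$. Third, with three covariates, searching for a better template is essentially as hard as trying them all. For templates of size $T$ described by $d$ counts, the exponent in the running time $T^d$ is optimal under the strong exponential time hypothesis. Unconditionally, an integral formulation of the search can need $T^{d/2}$ inequalities.
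\end{abstract}

\section{Introduction}

\subsection{Practical appeal of a common template}

In an observational study, two matched samples are finely balanced if each nominal covariate has the same marginal distribution in both \citep{rrs}. With many treatments, one would like this property to hold across all the treatment groups at once. Building on \citet{silber}, \citet{bvz} obtain it by drawing a template sample from a target population and matching every group to that template. The groups are then balanced with each other, and the computation splits into one integer program per group.

\citet{bvz} give a linear-sized formulation of this program. They prove that its linear programming (LP) relaxation is integral for two covariates and for nested covariates, and that it need not be for three. In the integral cases, if every group can be weighted to the template's counts with weights in $[0,1]$, then every group can be matched to the whole template, however many groups there are.

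\subsection{Three questions}

The first question is how much is lost in the other cases. When exact balance fails, a standard remedy is to give up some units, as in cardinality matching \citep{zpr}. To keep the groups balanced with each other, one trimmed template must serve them all. One might hope that the losses caused by the separate groups add up. We show that in the worst case they multiply. For $P$ binary covariates each group costs a factor of $P^{(1/2+o(1))P}$, until the loss levels off at $2^{P^{(1/2+o(1))P}}$ (Theorem~\ref{thm:binary}). For three covariates with $K$ categories, the corresponding quantities are $2^{\Theta(K)}$ and $2^{2^{\Theta(K)}}$ (Theorem~\ref{thm:three}).

The second question is whether this comes only from insisting on exact balance. For binary covariates it does not. Both asymptotic formulas are unchanged if we tolerate an average imbalance of $P^{o(1)}$ per covariate, and the losses keep multiplying until the tolerance has order $\sqrt P$.

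The third question is whether we can let the solver choose the template. With three covariates, and under the strong exponential time hypothesis, no algorithm improves on the exponent of exhaustive search. Without any hypothesis, an integral formulation can need as many inequalities as the square root of the number of candidate templates (Theorem~\ref{thm:search}).

\subsection{Main ideas and earlier work}

For a single group and a template, \citet{hr} show that minimizing imbalance is NP-hard with three covariates. \citet{hlr} study the largest finely balanced subsamples of two samples, which is our trimming problem with one group. For one group and exact balance, the exponent $1/2$ is due to \citet{av}, in the language of regular hypergraphs with no proper regular subhypergraph. Their construction builds on \citet{hastad}.

With many groups, the problem is a two-stage stochastic integer program whose shared variables are the template's counts. The central lemma of that theory, due to \citet{klein}, says that multisets of vectors with a common sum have small nonempty submultisets with a common sum. For $P$ binary covariates, the improved version of \citet[Theorem 4.1]{cepvw} gives the size bound $2^{O(P)^P}$. Klein's bound for the intersection of $G+1$ integer cones is $P^{(1+o(1))GP}$. We halve both exponents and show that they cannot be lowered further. The upper bounds adapt known arguments, and our main contribution is the lower bounds.

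The idea of the lower bounds is to make each group force a different prime to divide the sample size. \citet{klein} and \citet{jkl} use such moduli to prove doubly exponential lower bounds for general two-stage programs. Building a modulus digit by digit gives only $2^{O(P)}$ from $P$ constraints with bounded coefficients. We instead modify the H\r{a}stad--Alon--Vu construction so that it yields any prescribed odd modulus up to $2^{-O(P)}P^{P/2}$. These moduli exceed the number of small imbalance patterns, which is why the bound survives a tolerance.

\citet{jkl} also prove a doubly exponential bound on running time under the exponential time hypothesis. Their input is written in binary and has one shared variable, which could simply be enumerated if the data were listed unit by unit. Our bound is for data listed in this way, and it identifies the exact exponent.

\subsection{Example and outline}

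In Section~\ref{sec:example} we set up the problem and give an example with dimensions close to those in \citet{bvz}. In Section~\ref{sec:binary} we treat binary covariates. In Section~\ref{sec:three} we treat three covariates and the search for a template. In Section~\ref{sec:summary} we close with some remarks. The longer proofs are in the Supplementary Materials. All logarithms are in base two.

\section{Loss of a template with seven treatment groups}\label{sec:example}

\subsection{The formulation and the trimming number}

There are $P$ covariates, and covariate $p$ has $K_p\ge2$ categories, some of which may be empty. The \emph{profile} of a unit is its list of categories. The \emph{margins} of a sample are its counts in all the categories. Let $\mathcal T$ be a template with $T$ units and margins $N_{p,k}$. Let $\mathcal L$ be a treatment group, and let $\mathcal L_{p,k}$ be its units in category $k$ of covariate $p$. The formulation of \citet{bvz} is the linearization of
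\begin{equation}\label{eq:bvz}
\min\Big\{\sum_{p,k}\Big|\sum_{\ell\in\mathcal L_{p,k}}z_\ell-N_{p,k}\Big|\;:\;\sum_{\ell\in\mathcal L}z_\ell=T,\ z\in\{0,1\}^{\mathcal L}\Big\}.
\end{equation}
The objective is the \emph{imbalance}. The LP relaxation allows $z\in[0,1]^{\mathcal L}$.

An instance consists of a template and $G$ groups. It is \emph{fractionally balanced} if the LP relaxation has value zero for every group. For a tolerance $\delta\ge0$, a sub-template $\mathcal T'\subseteq\mathcal T$ is \emph{$\delta$-matchable} if every group has a subsample of size $|\mathcal T'|$ whose imbalance relative to $\mathcal T'$ is at most $\delta P$. The empty sub-template always qualifies. The \emph{trimming number} is the least value of $T-|\mathcal T'|$ over the $\delta$-matchable sub-templates.

By the integrality result of \citet{bvz}, a fractionally balanced instance with two covariates, or with nested covariates, has trimming number zero.

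\subsection{An example with fourteen covariates}

The case study of \citet{bvz} has 14 covariates and up to ten groups, and their largest simulated group has 701180 units. Take 14 covariates with values in $\{0,1\}$, and let $t=350000$. The template has $t$ all-one units and $t$ all-zero units. The first group has $t$ units of each of two complementary nonconstant profiles.

There is one further group for each $D\in\{5,7,8,9,11,13\}$. To form it, divide the covariates into $D+1$ nonempty blocks. For each block, include $\lceil t/D\rceil$ units whose profile is the indicator of that block. Then add $t-\lfloor t/D\rfloor$ all-one units.

Each of the seven groups has between 700000 and 700013 units. The instance is fractionally balanced: in group $D$, put total weight $t/D$ on each block profile and $t-t/D$ on the all-one profile.

Now suppose that a sub-template with $a$ all-one and $b$ all-zero units is matched exactly. The first group forces $a=b$. Group $D$ must use the same number $x$ of each block profile and some number $y$ of all-one units. Then $x+y=a$ and $(D+1)x+y=a+b$, so $b=Dx$. Hence $b$ is a multiple of $5\cdot7\cdot8\cdot9\cdot11\cdot13=360360>t$, and $a=b=0$. All 700000 template units are lost.

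Here the moduli are smaller than $P$, and a very small tolerance would repair the match. The worst case is much more severe in both respects.

\section{Trimming a template with binary covariates}\label{sec:binary}

In Section~\ref{sec:upper} we give upper bounds for arbitrary nominal covariates. In Section~\ref{sec:modulus} we describe a group that enforces a very large modulus. In Section~\ref{sec:sharp} we combine such groups to match the upper bounds.

\subsection{Two upper bounds}\label{sec:upper}

Let $d=1+\sum_p(K_p-1)$. Let $A$ be the matrix with one column per profile and the following $d$ rows: a row of ones, and the indicator of each category other than the last one of its covariate. If $x$ counts the units of each profile in a sample, then $Ax$ is an equivalent description of its margins.

\begin{proposition}\label{prop:upper}
Let $x^0,\dots,x^G$ be nonnegative real vectors with $Ax^0=\dots=Ax^G$. There are integer vectors $0\le y^g\le x^g$ with $Ay^0=\dots=Ay^G$ and $\one^\top(x^0-y^0)\le\rho$, where
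\[
\log\rho=\min\Big\{\frac{Gd}{2}\log(2P+2)+d+\log(Gd),\;\; 2(P+1)^{d/2}+O(d^3)\Big\}.
\]
\end{proposition}

The proof is in Appendix A. Take $x^0$ to be the profile counts of the template, and $x^g$ to be the LP weights of group $g$ summed by profile. It follows that every fractionally balanced instance has trimming number at most $\rho$.

\subsection{A group with a prescribed modulus}\label{sec:modulus}

From now on we code binary covariates by $\pm1$. The columns of the following matrix will be the profiles in one group.

\begin{lemma}\label{lem:matrix}
There is a constant $C_1$ with the following property. For all sufficiently large $P$ and every odd positive integer $D\le 2^{-C_1P}P^{P/2}$, there is a $\pm1$ matrix $B$ with $P$ rows and at most $P$ columns such that:
\begin{enumerate}
\item the last row of $B$ is the negative of the first;
\item the integer solutions of $Bx=0$ are the integer multiples of one nonzero vector $c\ge0$;
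\item $D$ divides $\one^\top c$.
\end{enumerate}
\end{lemma}

Appendix B gives a self-contained proof. The source of the growth is that of \citet{hastad} and \citet{av}, and the additional step is to control $\one^\top c$ modulo $D$. Related questions about the determinants and denominators of binary matrices are studied by \citet{shah} and in \citet{denom}.

\subsection{The worst-case loss}\label{sec:sharp}

Let $R(P,G,\delta)$ be the largest trimming number at tolerance $\delta$ among the fractionally balanced instances with $P$ binary covariates and $G$ groups. It is nonincreasing in $\delta$. It is nondecreasing in $G$, because a group can be repeated.

\begin{theorem}\label{thm:binary}
There is a constant $C$ such that the following hold for all sufficiently large $P$, with $G^*=2^{-CP}P^{P/2}$.
\begin{enumerate}
\item[(a)] If $1\le G\le G^*$ and $\delta\ge0$, then
\[
\Big(\frac{\sqrt P}{C(1+\delta)}\Big)^{GP}-2\;\le\;R(P,G,\delta)\;\le\;\big(C\sqrt P\big)^{GP}.
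\]
\item[(b)] If $1\le G\le G^*$ and $T\le(\sqrt P/C)^{GP}$ is even, there is a fractionally balanced instance with a template of size $T$ and $G$ groups of size at most $T+P$ in which only the empty sub-template is $0$-matchable.
\item[(c)] If $G\ge G^*$ and $\delta\le\sqrt P/(4C)$, then
\[
2^{-CP}P^{P/2}\;\le\;\log R(P,G,\delta)\;\le\;CP^{(P+1)/2}.
\]
\item[(d)] If $\delta\ge\sqrt{P+1}$, then $R(P,G,\delta)=0$ for every $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in (a) and (c) are Proposition~\ref{prop:upper} with $d=P+1$.

\emph{The instance.} Let $W=2^{-C_1P}P^{P/2}$ and take $C\ge12\cdot2^{C_1}$. By the prime number theorem, the interval $(W/2,W]$ contains at least $G^*$ primes. For $G\le G^*$, choose distinct primes $D_1,\dots,D_G$ in it and let $M$ be their product. Let $B_g$ and $c_g$ be given by Lemma~\ref{lem:matrix} for $D_g$.

For an even $T$, the template has $T/2$ units with profile $\one$ and $T/2$ with profile $-\one$. For each column $v$ of $B_g$, group $g$ has $\lceil Tc_{g,v}/\one^\top c_g\rceil$ units with that profile. The group therefore has at most $T+P$ units. The weights $Tc_g/\one^\top c_g$ sum to $T$ and lie in the kernel of $B_g$, so they put weight $T/2$ on each category. Thus the instance is fractionally balanced.

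\emph{Few sizes can be matched.} We may assume $\delta\le\sqrt P$, since otherwise the lower bound in (a) is negative. Put $\tau=\lfloor\delta P\rfloor$. Consider a $\delta$-matchable sub-template with $a$ units of profile $\one$ and $b$ of profile $-\one$. Let the integer vector $x$ count the units selected from group $g$, so that $\one^\top x=a+b$.

For two samples of equal size, the imbalance on a binary covariate is the absolute difference between its two $\pm1$ sums. Therefore
\[
\|B_gx-(a-b)\one\|_1\le\tau.
\]
The first and last entries of $B_gx$ are opposite, so $2|a-b|\le\tau$. There are at most $2^P\binom{\tau+P}{P}$ vectors in $\Z^P$ of $\ell_1$ norm at most $\tau$. Hence $B_gx$ belongs to a set that does not depend on $T$ and has size at most
\[
(\tau+1)\,2^P\binom{\tau+P}{P}\le(\tau+1)\big(2\mathrm e(1+\delta)\big)^P\le\big(6(1+\delta)\big)^P=:H.
\]
Two integer vectors with the same image under $B_g$ differ by an integer multiple of $c_g$. So $B_gx$ determines $\one^\top x$ modulo $D_g$. The size $a+b$ is thus confined to at most $H$ residues modulo each $D_g$. By the Chinese remainder theorem it is confined to at most $H^G$ residues modulo $M$, and these do not depend on $T$.

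\emph{Choice of $T$.} Among the nonnegative integers with these residues, there are two consecutive ones $t_1<t_2$ with $t_2-t_1\ge M/H^G$. If this difference is at most two, there is nothing to prove. Otherwise let $T$ be the even one of $t_2-1$ and $t_2-2$. Every $\delta$-matchable sub-template has at most $t_1$ units, so the trimming number is at least
\[
\frac{M}{H^G}-2\ge\Big(\frac{W}{2H}\Big)^G-2\ge\Big(\frac{\sqrt P}{C(1+\delta)}\Big)^{GP}-2.
\]
This proves (a). When $\delta=0$ we have $B_gx=0$ for every $g$, so $M$ divides $a+b$. Since $M>(\sqrt P/C)^{GP}$, this proves (b). For the lower bound in (c), part (a) with $\lfloor G^*\rfloor$ groups gives $R(P,G,\delta)\ge2^{\lfloor G^*\rfloor P}-2\ge2^{G^*}$.

\emph{Large tolerance.} Part (d) is a standard rounding argument. In each group, take a vertex $z$ of the polytope of weights with zero imbalance. It has at most $P+1$ fractional coordinates. Round them by the pivotal method \citep{dt}: while two coordinates are fractional, transfer between them a random amount of mean zero that makes one of them integral and keeps both in $[0,1]$.

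Each step preserves the sum and the means, and does not increase $\mathbb E[z_\ell z_{\ell'}]$ for any $\ell\ne\ell'$. The result is a sample of size $T$ whose indicators have nonpositive covariances. Each category count has the correct mean and variance at most $(P+1)/4$. Summing over the $2P$ categories, the expected imbalance is at most $P\sqrt{P+1}$.
\end{proof}

Parts (a) and (b) give a sharp threshold in the template size. Fix $\varepsilon>0$ and let $P\to\infty$ with $G\le G^*$. If $\log T\ge(1/2+\varepsilon)GP\log P$, then fractional balance guarantees exact balance on all but a vanishing fraction of the template. If $T$ is even and $\log T\le(1/2-\varepsilon)GP\log P$, it does not guarantee a single unit. If we add a copy of the template as one more group in (b), then no nonempty template of any kind can be matched exactly by all the groups.

The same asymptotics hold for the quantity in Klein's lemma, namely the least size of nonempty subsamples with equal margins of $G+1$ samples with equal margins. For the upper bound, if the samples have more than $\rho+1$ units, scale their counts down to total $\rho+1$ and apply Proposition~\ref{prop:upper}. For the lower bound, take $T$ above to be an even multiple of every $\one^\top c_g$. The groups then have exactly the margins of the template, and the least size is at least $M$.

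\section{Trimming and choosing a template with three covariates}\label{sec:three}

Three covariates are the first case that the integrality result of \citet{bvz} leaves out. In Section~\ref{sec:encode} we show how a group with three covariates can impose linear equations on the template. We apply this to trimming in Section~\ref{sec:trim3} and to the choice of template in Section~\ref{sec:search}.

\subsection{Encoding equations in a treatment group}\label{sec:encode}

Fix integers $K>E\ge1$, $r\ge0$ and $t_0\ge1$. The first two covariates have categories $1,\dots,K$. The third has $E$ \emph{equation} categories, $r$ \emph{data} categories, and a residual category $*$.

For an integer $t\ge0$ and $s\in\Z_{\ge0}^r$ with $\sum_is_i\le t$, let $N(t,s)$ be the following margins for a sample of size $Kt$. Each category of the first two covariates has $t$ units, and so does each equation category. Data category $i$ has $s_i$ units, and $*$ has the rest.

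A \emph{system} has variables $\xi_j$ with integer bounds $0\le l_j\le\xi_j\le u_j\le t_0$. It has $E$ equations, each stating that a sum of terms of the form $\xi_j$ or $t-\xi_j$ equals $t$. Terms may be repeated. For example, $\xi_3=2\xi_1+\xi_2$ is written as $\xi_1+\xi_1+\xi_2+(t-\xi_3)=t$. For some indices $i$, the system also \emph{reads} $s_i$ through a single further equation $\xi_j=s_i$.

Let $n_j$ be the largest of three numbers: one, the number of terms $\xi_j$ (including those in reading equations), and the number of terms $t-\xi_j$. The \emph{width} of the system is $\sum_jn_j$.

\begin{lemma}\label{lem:encode}
\begin{enumerate}
\item[(a)] There are groups $\mathcal A_0$ and $\mathcal A_1$ of size $(K+r)t_0$ such that any margins attained by subsamples of both have the form $N(t,s)$. Both groups attain every $N(t_0,s)$.
\item[(b)] For each system of width at most $K-1$, there is a group of size at most $(2K+r)t_0$, with linear functions $\xi_j(z)$ of its weights, that has two properties. For a subsample with margins $N(t,s)$, the $\xi_j(z)$ are integers that satisfy the equations, and they satisfy the bounds if $t=t_0$. Conversely, every real solution of the equations and bounds with $t=t_0$ comes from weights in $[0,1]$ with margins $N(t_0,s)$, and the weights can be taken binary if the solution is integral.
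\end{enumerate}
\end{lemma}

The proof, in Appendix C, uses the device by which \citet{do} represent linear programs as three-way transportation problems.

\subsection{The worst-case loss}\label{sec:trim3}

Let $R_3(K,G)$ be the largest trimming number at tolerance zero among the fractionally balanced instances with $G$ groups and three covariates of at most $K$ categories each.

\begin{theorem}\label{thm:three}
For all sufficiently large $K$,
\begin{align*}
(G-1)\lfloor(K-1)/3\rfloor&\le\log R_3(K,G)\le7GK&&\text{if }2\le G\le2^{K/4},\\
2^{K/4}&\le\log R_3(K,G)\le2^{3K}&&\text{if }G\ge2^{K/4}.
\end{align*}
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{prop:upper} with $P=3$ and $d\le3K-2$.

For the lower bounds, let $h=\lfloor(K-1)/3\rfloor$, $E=h$ and $r=0$. If $2\le G\le2^{K/4}$, there are $G-1$ distinct primes between $2^h$ and $2^{h+1}$. Let $M$ be their product and let $t_0=M-1$. For each such prime $D$, with binary digits $1,b_1,\dots,b_h$, consider the system
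\begin{equation}\label{eq:horner}
\xi_i=2\xi_{i-1}+b_i\xi_0\quad(1\le i<h),\qquad t=2\xi_{h-1}+b_h\xi_0,
\end{equation}
with bounds $0\le\xi_i\le t_0$. Its width is at most $(h+2)+2(h-1)\le K-1$. Its equations have a unique real solution, which lies in $[0,t]^h$ and has $\xi_0=t/D$.

Take $\mathcal A_0$ as the template. As groups, take $\mathcal A_1$ and the $G-1$ groups that encode these systems. By Lemma~\ref{lem:encode}, the instance is fractionally balanced. A $0$-matchable sub-template has size $Kt$, where $t\le t_0$ and every chosen prime divides $t$. Hence $t=0$, and the trimming number is $K(M-1)\ge2^{(G-1)h}$. The second lower bound follows by monotonicity in $G$.
\end{proof}

\subsection{Complexity of choosing the template}\label{sec:search}

In the \emph{common template problem} we are given a size $T$ and treatment groups with $L$ units in total, listed one by one. We ask whether the groups have subsamples of size $T$ with equal margins. This is the problem that results if the counts $N_{p,k}$ in \eqref{eq:bvz} become variables shared by the groups and we require zero imbalance.

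Dynamic programming lists the margins that each group can attain, and so solves the problem in time $(T+1)^dL^{O(1)}$. It also gives an integral formulation of size $O(L(T+1)^{2d})$, namely the unit flows in the acyclic network whose nodes record a candidate template, the current unit and the running margins.

In two cases one can do much better. For a fixed template, time $2^{d^{O(1)}}L^{O(1)}$ suffices to decide whether every group matches it exactly, because each group gives a binary program with $d$ equations and coefficients in $\{0,1\}$ \citep{ew}. With two covariates the same time suffices for a free template. In that case integrality lets us relax $z$, and only the margins remain as integer variables \citep{lenstra}.

With three covariates and a free template, this is no longer so. We use the strong exponential time hypothesis \citep{ip}, which states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$.

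\begin{theorem}\label{thm:search}
Consider the common template problem with three covariates.
\begin{enumerate}
\item[(a)] Under the strong exponential time hypothesis, there is no $\varepsilon>0$ for which it can be solved in time $2^{2^{o(d)}}\,T^{(1-\varepsilon)d}\,L^{O(1)}$.
\item[(b)] There are instances with $T\to\infty$, $L=T^{1+o(1)}$ and $d=\Theta(\log\log T)$ for which every polyhedron that projects onto the convex hull of the solutions $z\in\{0,1\}^L$ has at least $T^{d/2}$ facets.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Storing bits in a template.} Let $n$ be large. Put $h=\lceil\log n\rceil$, $r=\kappa h$ and $J=\lceil n/(rh)\rceil$, where the integer constant $\kappa$ is chosen below. Since $J=O(n/\log^2n)$, there are distinct primes $D_1,\dots,D_J$ between $2^h$ and $2^{h+1}$. Let $M$ be their product and let $t_0=rM$.

Assign to each of $n$ Boolean variables its own triple $(i,j,b)$ with $1\le i\le r$, $1\le j\le J$ and $0\le b<h$. Given $s$, the value of that variable is bit $b$ of $s_i\bmod D_j$. By the Chinese remainder theorem, every truth assignment arises from some $s$ with all $s_i<M$. Such an $s$ satisfies $\sum_is_i\le t_0$.

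A system can compute any one of these bits. It reads $\sigma=s_i$ and imposes
\[
\sigma=D_j\,a+\eta,\qquad\eta=2^{b+1}a'+2^b\beta+\eta',\qquad\eta\le D_j-1,\quad\beta\le1,\quad\eta'\le2^b-1.
\]
There is a unique solution in nonnegative integers, and $\beta$ is the required bit. Each multiplication by a constant is carried out by $O(h)$ doubling equations, as in \eqref{eq:horner}. All intermediate values are at most $\sigma\le t_0$. If several bits of $s_i$ are needed, they share the variable $\sigma$.

Each system below computes a bounded number of bits and has a bounded number of further terms. After padding with equations $\xi+(t-\xi)=t$, all the systems can use the same $E$ and $K$. Both are $O(h)$, with a constant that does not depend on $\kappa$.

The instance consists of $\mathcal A_0$, $\mathcal A_1$ and one group per system, with $T=Kt_0$. By Lemma~\ref{lem:encode}(a), any common margins of size $T$ have the form $N(t_0,s)$. We have $d=r+2K+E-1=\Theta(\log n)$, and we can make $d/r$ as close to one as we wish by choosing $\kappa$ large. Also,
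\[
n\le r\log T\le rJ(h+1)+r\log(Kr)=(1+o(1))n.
\]
There will be $n^{O(1)}$ groups, so $L=n^{O(1)}T=T^{1+o(1)}=2^{o(n)}$. The instance can be written down in time $2^{o(n)}$.

\emph{Proof of (a).} Suppose that such an algorithm exists, where we may assume $\varepsilon<1$. Fix $k$ and take a $k$-SAT formula on $n$ variables with no repeated clauses. Use one system per clause. It computes the bits in the clause, and obtains their negations from $\beta+\bar\beta=\omega$, where both bounds of $\omega$ equal one. It then equates the sum of the literals to a variable with bounds $1$ and $k$.

By Lemma~\ref{lem:encode}, a common template exists if and only if the formula is satisfiable. Choose $\kappa$ so that $(1-\varepsilon)d\le(1-\varepsilon/2)r$. Since $2^{2^{o(d)}}=2^{n^{o(1)}}$, we decide satisfiability in time $2^{(1-\varepsilon/2+o(1))n}$. This holds for every $k$, contrary to the hypothesis.

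\emph{Proof of (b).} Use one system for each pair $1\le u\le v\le n$. It computes the bits $\beta_u$ and $\beta_v$ and imposes $\beta_u+\beta_v=2\pi_{uv}+\pi'_{uv}$, with both new variables bounded by one. This is always solvable, and it forces $\pi_{uv}=\beta_u\beta_v$.

Each $\pi_{uv}$ is a linear function of $z$. Hence the convex hull of the solutions maps linearly onto the correlation polytope, which is the convex hull of the vectors $(\beta_u\beta_v)_{u\le v}$ for $\beta\in\{0,1\}^n$. Every polyhedron that projects onto this polytope has at least $(3/2)^n$ facets \citep{kw}. Choose $\kappa$ so that $d\le1.1r$. Then $T^{d/2}\le2^{(0.55+o(1))n}\le(3/2)^n$.
\end{proof}

\section{Summary and remarks}\label{sec:summary}

We have measured how far the integrality result of \citet{bvz} can be extended to other covariates when there are many treatments. A fixed template separates the computations for the groups, but the obstacles to balance in different groups can still compound. For binary covariates we found the worst-case loss, including the leading constant in its exponent. For three covariates we found the order of the exponent, and we showed that leaving the template to the solver can require essentially exhaustive search.

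These are worst-case results. Our groups contain few distinct profiles, and nothing in the constructions ensures overlap of their joint covariate distributions. We make no claim about typical data, and the results do not conflict with the good performance observed in the earthquake study. They do give a reason to keep imbalance in the objective, as \eqref{eq:bvz} does. For fractionally balanced binary covariates, a tolerance of $\sqrt{P+1}$ per covariate preserves the whole template for any number of treatments.

One gap remains. For $\delta=P^\alpha$ with $0<\alpha<1/2$ and $G\le G^*$, Theorem~\ref{thm:binary} places $\log R(P,G,\delta)/(GP\log P)$ between $1/2-\alpha-o(1)$ and $1/2+o(1)$. We have not determined the constant in this range.

\begin{thebibliography}{99}

\bibitem[Alon and Vu(1997)]{av}
Alon, N. and Vu, V. H. (1997), ``Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs,'' \emph{Journal of Combinatorial Theory, Series A}, 79, 133--160.

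\bibitem[arXiv:2612.28495(2026)]{denom}
arXiv:2612.28495 (2026), ``Positive discrepancy and the denominators of binary matrices,'' preprint.

\bibitem[Bennett et~al.(2020)]{bvz}
Bennett, M., Vielma, J. P., and Zubizarreta, J. R. (2020), ``Building representative matched samples with multi-valued treatments in large observational studies,'' \emph{Journal of Computational and Graphical Statistics}, 29, 744--757. arXiv:1810.06707.

\bibitem[Cook et~al.(1986)]{cgst}
Cook, W., Gerards, A. M. H., Schrijver, A., and Tardos, \'E. (1986), ``Sensitivity theorems in integer linear programming,'' \emph{Mathematical Programming}, 34, 251--264.

\bibitem[Cslovjecsek et~al.(2020)]{cepvw}
Cslovjecsek, J., Eisenbrand, F., Pilipczuk, M., Venzin, M., and Weismantel, R. (2020), ``Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity,'' arXiv:2012.11742.

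\bibitem[De~Loera and Onn(2006)]{do}
De Loera, J. A. and Onn, S. (2006), ``All linear and integer programs are slim 3-way transportation programs,'' \emph{SIAM Journal on Optimization}, 17, 806--821.

\bibitem[Deville and Till\'e(1998)]{dt}
Deville, J.-C. and Till\'e, Y. (1998), ``Unequal probability sampling without replacement through a splitting method,'' \emph{Biometrika}, 85, 89--101.

\bibitem[Eisenbrand and Weismantel(2020)]{ew}
Eisenbrand, F. and Weismantel, R. (2020), ``Proximity results and faster algorithms for integer programming using the Steinitz lemma,'' \emph{ACM Transactions on Algorithms}, 16, Article 5.

\bibitem[Hanson(1972)]{hanson}
Hanson, D. (1972), ``On the product of the primes,'' \emph{Canadian Mathematical Bulletin}, 15, 33--37.

\bibitem[H\r{a}stad(1994)]{hastad}
H\r{a}stad, J. (1994), ``On the size of weights for threshold gates,'' \emph{SIAM Journal on Discrete Mathematics}, 7, 484--492.

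\bibitem[Hochbaum et~al.(2020)]{hlr}
Hochbaum, D. S., Levin, A., and Rao, X. (2020), ``Algorithms and complexity for variants of covariates fine balance,'' arXiv:2009.08172.

\bibitem[Hochbaum and Rao(2020)]{hr}
Hochbaum, D. S. and Rao, X. (2020), ``Network flow methods for the minimum covariates imbalance problem,'' arXiv:2007.06828.

\bibitem[Impagliazzo and Paturi(2001)]{ip}
Impagliazzo, R. and Paturi, R. (2001), ``On the complexity of $k$-SAT,'' \emph{Journal of Computer and System Sciences}, 62, 367--375.

\bibitem[Jansen et~al.(2020)]{jkl}
Jansen, K., Klein, K.-M., and Lassota, A. (2020), ``The double exponential runtime is tight for 2-stage stochastic ILPs,'' arXiv:2008.12928.

\bibitem[Kaibel and Weltge(2015)]{kw}
Kaibel, V. and Weltge, S. (2015), ``A short proof that the extension complexity of the correlation polytope grows exponentially,'' \emph{Discrete \& Computational Geometry}, 53, 397--401.

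\bibitem[Klein(2019)]{klein}
Klein, K.-M. (2019), ``About the complexity of two-stage stochastic IPs,'' arXiv:1901.01135.

\bibitem[Lenstra(1983)]{lenstra}
Lenstra, H. W. (1983), ``Integer programming with a fixed number of variables,'' \emph{Mathematics of Operations Research}, 8, 538--548.

\bibitem[Rosenbaum et~al.(2007)]{rrs}
Rosenbaum, P. R., Ross, R. N., and Silber, J. H. (2007), ``Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer,'' \emph{Journal of the American Statistical Association}, 102, 75--83.

\bibitem[Shah(2020)]{shah}
Shah, R. (2020), ``Determinants of binary matrices achieve every integral value up to $\Omega(2^n/n)$,'' arXiv:2006.04701.

\bibitem[Silber et~al.(2014)]{silber}
Silber, J. H., Rosenbaum, P. R., Ross, R. N., et al. (2014), ``Template matching for auditing hospital cost and quality,'' \emph{Health Services Research}, 49, 1446--1474.

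\bibitem[Zubizarreta et~al.(2014)]{zpr}
Zubizarreta, J. R., Paredes, R. D., and Rosenbaum, P. R. (2014), ``Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile,'' \emph{Annals of Applied Statistics}, 8, 204--231.

\end{thebibliography}

\newpage
\section*{Supplementary Materials}

\subsection*{Appendix A: Proof of Proposition~\ref{prop:upper}}

The matrix $A$ has rank $d$ and $\prod_pK_p\le2^{d-1}$ columns. Each column has at most $P+1$ ones.

\emph{The first bound.} We round along extreme rays, as in \citet{cgst}. The vector $x=(x^0,\dots,x^G)$ lies in the cone defined by nonnegativity and the $Gd$ equations $Ax^{g-1}=Ax^g$, $1\le g\le G$. Each column of this system has at most $2P+2$ nonzero entries, all equal to $\pm1$.

By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with at most $Gd+1$ nonzero entries, each at most $(2P+2)^{Gd/2}$. The $G+1$ blocks of a generator have equal sums, because $A$ has a row of ones.

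By Carath\'eodory's theorem, $x=\sum_i\lambda_ic_i$ with $\lambda_i\ge0$ and at most $(G+1)2^{d-1}$ generators $c_i$. Let $y=\sum_i\lfloor\lambda_i\rfloor c_i$. Then $y$ is an integer point of the cone, $y\le x$, and
\[
\one^\top(x^0-y^0)\le2^{d-1}(Gd+1)(2P+2)^{Gd/2}\le2^d\,Gd\,(2P+2)^{Gd/2}.
\]

\emph{The second bound.} We decompose into basic solutions, following \citet{klein} and \citet{cepvw}. By Hadamard's inequality, all minors of $A$ are at most $\Delta=\lfloor(P+1)^{d/2}\rfloor$ in absolute value. Let $q=\operatorname{lcm}(1,\dots,\Delta)$, so that $q\le3^\Delta$ \citep{hanson}.

Let $N=Ax^0$. Let $\mathcal B$ be the set of nonsingular $d\times d$ submatrices $B$ of $A$ with $B^{-1}N\ge0$, so that $|\mathcal B|\le2^{d^2}$. We regard $B^{-1}v$ as a vector indexed by all the profiles, with zeros outside the columns of $B$. The polyhedron $\{x\ge0:Ax=N\}$ is bounded. Hence each $x^g$ is a convex combination
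\[
x^g=\sum_{B\in\mathcal B}\lambda_{g,B}\,B^{-1}N.
\]

The pointed cone $\{v:B^{-1}v\ge0\text{ for all }B\in\mathcal B\}$ contains $N$. It is defined by integer inequalities with coefficients at most $\Delta$ in absolute value. By Cramer's rule and Carath\'eodory's theorem, $N=\sum_{i=1}^d\mu_iv_i$, where $\mu_i\ge0$ and each $v_i$ is an integer vector of this cone with $\|v_i\|_\infty\le(d\Delta)^d$. Every $qB^{-1}v_i$ is a nonnegative integer vector.

Let $k_i=\max\{0,\lfloor\mu_i/q\rfloor-|\mathcal B|\}$. For each $g$ we have $\sum_B\lfloor\lambda_{g,B}\mu_i/q\rfloor\ge k_i$. So there are integers $0\le k_{g,B,i}\le\lambda_{g,B}\mu_i/q$ with $\sum_Bk_{g,B,i}=k_i$. Define
\[
y^g=\sum_{i,B}k_{g,B,i}\,qB^{-1}v_i.
\]
Then $y^g$ is integral and $0\le y^g\le x^g$. The vector $Ay^g=q\sum_ik_iv_i$ does not depend on $g$. Finally, $\one^\top(x^0-y^0)$ is the first coordinate of $\sum_i(\mu_i-qk_i)v_i$, which is at most $dq(|\mathcal B|+1)(d\Delta)^d$. Since $P+1\le d$, the logarithm of this quantity is at most $2\Delta+O(d^3)$. \qed

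\subsection*{Appendix B: Proof of Lemma~\ref{lem:matrix}}

We build a homogeneous system with coefficients in $\{0,1\}$ whose integer solutions are the multiples of one vector, which we call the \emph{generator}. Step 1 makes the generator large. Steps 2 and 3 adjust its $\ell_1$ norm. Step 4 converts the coefficients to $\pm1$.

For an integer $m$, put $h=2\lceil\log m\rceil+4$. Choose the largest $m$ with $2m+16h\le P-1$. Then $m=P/2-O(\log P)$.

\emph{Step 1: a rapidly growing sequence.} Identify each of $0,\dots,m-1$ with the set of positions of the ones in its binary expansion. The resulting family $\mathcal F$ is closed under taking subsets, and $2^{|S|}\le m$ for all $S\in\mathcal F$. Introduce $2m$ \emph{core} variables $x_{j,X}$, for $j\in\{1,2\}$ and $X\in\mathcal F$, and define the linear forms
\[
w_{j,S}=\sum_{X\in\mathcal F,\ X\supseteq S}x_{j,X}.
\]
By M\"obius inversion,
\begin{equation}\label{eq:mobius}
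x_{j,X}=\sum_{S\in\mathcal F,\ S\supseteq X}(-1)^{|S\setminus X|}w_{j,S}.
\end{equation}
Thus $x\mapsto w$ is a bijection on integer vectors.

List the pairs $(j,S)$ with $|S|\ge3$ in increasing order of the integer $S$, with $(1,S)$ before $(2,S)$. Call them $(j_1,S_1),\dots,(j_I,S_I)$, and write $w_i=w_{j_i,S_i}$. Impose the $2m-1$ equations
\begin{equation}\label{eq:core}
w_{j,S}=0\quad(|S|\le2),\qquad w_{i+1}+\sum_{X:\,|X\cap S_i|\text{ odd}}x_{j_i,X}=0\quad(1\le i<I).
\end{equation}
Since $j_{i+1}\ne j_i$, all their coefficients on the core variables are $0$ or $1$.

By the binomial theorem, $\sum_{\emptyset\ne Q\subseteq X\cap S}(-2)^{|Q|-1}$ equals one if $|X\cap S|$ is odd and zero otherwise. The second set of equations in \eqref{eq:core} therefore reads
\[
w_{i+1}=-\sum_{\emptyset\ne Q\subseteq S_i}(-2)^{|Q|-1}w_{j_i,Q}.
\]
The term $Q=S_i$ is $\pm2^{|S_i|-1}w_i$. Every other nonzero term involves a distinct $w_k$ with $k<i$, and has a coefficient of absolute value at most $2^{|S_i|-2}$. So $w_1$ determines the solution, and the integer solutions are the integer multiples of the one with $w_1=1$. From now on, all values refer to this generator.

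Suppose that $\sum_{k<i}|w_k|\le|w_i|$, which is true for $i=1$. Then
\begin{equation}\label{eq:growth}
2|w_i|\le2^{|S_i|-2}|w_i|\le|w_{i+1}|\le2^{|S_i|}|w_i|\le m|w_i|.
\end{equation}
This gives $\sum_{k\le i}|w_k|\le|w_{i+1}|$, so \eqref{eq:growth} holds for all $i<I$ by induction.

Bit $b$ equals one in at least $(m-2^b)/2$ of the integers $0,\dots,m-1$. Summing over $0\le b<\lfloor\log m\rfloor$ gives $2\sum_{S\in\mathcal F}|S|\ge m(\log m-2)$. With $V=|w_I|$, we obtain
\[
\log V\ge2\sum_{S\in\mathcal F}(|S|-2)-\log m\ge m(\log m-7)\ge\tfrac P2\log P-C_1P
\]
for a suitable constant $C_1$. In particular, $D\le V$.

\emph{Step 2: representing a given integer.} Let $Y$ be an integer with $0\le Y\le V$. Divide $Y$ with remainder by $|w_I|,|w_{I-1}|,\dots,|w_1|=1$ in turn. By \eqref{eq:growth}, this writes $Y$ as an integer combination of the $w_i$ with coefficients at most $m$ in absolute value. Hence $Y$ is an integer combination of the core values with coefficients at most $2m^2$ in absolute value.

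Since $h$ is even, every integer of absolute value at most $(2^h-1)/3$ has an expansion in base $-2$ with $h$ digits from $\{0,1\}$. Our coefficients are in this range. Collecting digits gives
\[
Y=\sum_{i=0}^{h-1}(-2)^i\beta_i,
\]
where each $\beta_i$ is a sum of distinct core variables. Put $y_h=0$ and $y_i=\beta_i-2y_{i+1}$, so that $y_0=Y$. By \eqref{eq:mobius}, each core value is at most $\sum_i|w_i|\le2V$ in absolute value. Therefore $|\beta_i|\le4mV$ and
\[
|y_i|\le2^h\cdot4mV\le4^hV=:U.
\]

\emph{Step 3: controlling the norm.} A \emph{register} consists of four new variables $a_1,\dots,a_4$ and the four equations
\[
a_1+a_2=0,\qquad a_2+a_3=0,\qquad a_3+a_4=0,\qquad a_2+\sigma=0,
\]
where $\sigma$ is a sum of distinct earlier variables. Its variables take the values $\sigma,-\sigma,\sigma,-\sigma$, and we call $\sigma$ its value. Each integer solution extends uniquely and integrally to a new register. The register adds zero to the sum of all the variables, and $4|\sigma|$ to the $\ell_1$ norm of the generator.

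Each register supplies two copies of its value with each sign. So the value of a new register can be any sum of distinct core variables plus any combination of earlier register values with coefficients in $\{-2,\dots,2\}$. We add registers with the following values, in order:
\begin{itemize}
\item $w_I,\,2w_I,\,4w_I,\dots,\,2^{2h}w_I=\pm U$;
\item $y_{h-1},\dots,y_0$;
\item $U-|y_i|$ for $1\le i<h$.
\end{itemize}
Each value of the last kind is a combination of two earlier register values with coefficients $\pm1$, chosen according to their signs in the generator.

For $i\ge1$, the registers with values $y_i$ and $U-|y_i|$ together add exactly $4U$ to the norm. The core and the registers of the first kind do not depend on $Y$. Hence the norm of the generator is $c_0+4Y$, where $c_0$ does not depend on $Y$. Since $D$ is odd and $D\le V$, we can choose $Y\in\{0,\dots,D-1\}$ so that $D$ divides this norm.

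\emph{Step 4: signs.} There are $4h$ registers, so the system has $\nu=2m+16h\le P-1$ variables and $\nu-1$ equations. The core variables sum to $w_{1,\emptyset}+w_{2,\emptyset}=0$. Thus every solution satisfies $\one^\top x=0$.

Replace each row $a$ by $2a-\one^\top$, and add the row $\one^\top$. This gives a $\pm1$ matrix with $\nu$ rows and the same kernel. Negate the columns in which the generator is negative, so that it becomes a vector $c\ge0$ with $\one^\top c=c_0+4Y$. Finally, append copies of the negative of the first row until there are $P$ rows. \qed

\subsection*{Appendix C: Proof of Lemma~\ref{lem:encode}}

\emph{Part (a).} Let $\gamma(k)$ be the $k$th equation category for $k\le E$, and let $\gamma(k)=*$ for $k>E$. The group $\mathcal A_0$ has $t_0$ units of profile $(k,k,\gamma(k))$ for each $k$, and $t_0$ units of profile $(K,K,i)$ for each data category $i$. The group $\mathcal A_1$ is obtained from $\mathcal A_0$ by adding one, modulo $K$, to the second covariate.

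Suppose that subsamples of the two groups have equal margins, with $a_k$ units in category $k$ of the first covariate. Category $k$ of the second covariate then has $a_k$ units in one subsample and $a_{k-1}$ in the other. So all the $a_k$ have a common value $t$, and the margins are $N(t,s)$ for some $s$.

Conversely, to attain $N(t_0,s)$ in either group, select all the units whose first category is below $K$. Among the others, select $s_i$ units in data category $i$ and $t_0-\sum_is_i$ units in category $*$.

\emph{Part (b).} Increase one of the $n_j$ so that $\sum_jn_j=K-1$. Divide the categories $1,\dots,K-1$ among the variables, giving $n_j$ of them to $\xi_j$.

If $\xi_j$ receives $k_1,\dots,k_{n_j}$, create $2n_j$ disjoint sets of units, which we call \emph{cells}. For each $a$, there is a \emph{positive} cell of $u_j$ units whose first two categories are $(k_a,k_a)$. There is also a \emph{negative} cell of $t_0-l_j$ units whose first two categories are $(k_a,k_{a+1})$, with indices taken cyclically.

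Assign to each term $\xi_j$ in the system its own positive cell of that variable, and to each term $t-\xi_j$ its own negative cell. The third category of an assigned cell is the category of the equation that contains the term. For an equation that reads $s_i$, it is data category $i$. Unassigned cells have third category $*$. Finally, add $t_0$ units of profile $(K,K,*)$, and $t_0$ units of profile $(K,K,i)$ for each $i$ that is not read. The group has at most $(2K+r)t_0$ units. Let $\xi_j(z)$ be the total weight on the first positive cell of variable $j$.

Suppose that a subsample has margins $N(t,s)$. Each category $k_a$ of either of the first two covariates contains exactly one positive and one negative cell, and their counts sum to $t$. Going around the cycle shows that all the positive cells of variable $j$ have count $\xi_j(z)$, and all its negative cells have count $t-\xi_j(z)$. The margins of the equation categories and of the data categories that are read are then exactly the equations of the system. If $t=t_0$, the cell sizes give $l_j\le\xi_j(z)\le u_j$.

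Conversely, take a solution with $t=t_0$. Put total weight $\xi_j$ on each positive cell of variable $j$ and $t_0-\xi_j$ on each negative cell, which the bounds permit. Put weight $s_i$ on $(K,K,i)$ for each $i$ that is not read. Put on $(K,K,*)$ the weight that brings category $K$ up to $t_0$; it is nonnegative because $\sum_is_i\le t_0$. All categories other than $*$ now have the required margins. So does $*$, because the total weight is $Kt_0$. If the solution is integral, all these totals are integers, and the weights can be taken binary. \qed

\end{document}
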